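# When does entropic variable projection separate causation from correlation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic variable projection explains a black box by reweighting its test distribution under finitely many moment constraints. It has been proposed as a model-agnostic way to tell causal influence from correlation. We determine when it does so. Call a stress of an input $X$ *faithful* if every classifier that ignores $X$ has a flat response curve. Let $X$ be bounded, let the other inputs $Z$ have a density, and let the constraints bear on means and covariances built from $X$ and finitely many analytic features of $Z$. We prove that a stress is faithful if and only if the stressed data obey a structural equation $\lambda(Z)X=\rho(Z)+\varepsilon$, with $\varepsilon$ independent of $Z$, and the stress tilts $\varepsilon$ alone. The result is stable under small errors and has a sub-Gaussian version. For positive analytic densities on a box, arbitrary measurable features do no better. As a consequence, a positive density on a box admits faithful stresses of all its variables exactly when it is a Gibbs measure with multi-affine interactions. The zero-covariance procedure of Bachoc, Gamboa, Halford, Loubes and Risser is faithful exactly when these interactions are pairwise.

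**Math Subject Classification:** 62B10, 62E10, 62D20.

## 1 Introduction

### 1.1 The need for causal guarantees in explainability

An auditor who studies a decision rule wants to know which variables it uses. Changing one input while freezing the others answers this question, but it requires running the rule on artificial individuals. Working only with observed individuals avoids this, at the risk of blaming a variable that is merely correlated with a relevant one.

Bachoc et al. (2018) proposed a way out of this dilemma. They replace the test distribution by its Kullback–Leibler projection on moment constraints, move the prescribed mean of one variable, and plot the average prediction. To remove the effect of correlation, they also fix the other means and impose zero covariances. In a Gaussian experiment (their Section 4.3.2), the curve of a variable with no causal role then becomes flat. They present this as a way of separating correlation from causation for any predictor.

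Their theory covers the existence and convergence of the projections. It leaves open when the separation holds, and whether further constraints can restore it when it fails.

### 1.2 Existing work

The conflict between staying on the data and ignoring unused variables is discussed by Janzing et al. (2020), Hooker et al. (2021) and Raskutti et al. (2026). Entropic projections go back to Csiszár (1975). They are used for sensitivity analysis by Lemaître et al. (2015) and for distribution shift by Amoukou et al. (2026).

In causal inference the same weights are known as entropy balancing (Hainmueller, 2012). Zhao and Percival (2017) show that, for a binary treatment, a logistic propensity score suffices for consistency, whatever the outcome regression. Tübbicke (2022) imposes zero covariances for continuous treatments. Huling et al. (2024) point out that such constraints need not produce independence. A related cancellation of interactions underlies the Ising model estimator of Vuffray et al. (2016). These works give sufficient conditions, or warnings about particular constraints.

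The closest characterizations concern *cuts* in natural exponential families (Barndorff-Nielsen and Koudou, 1995), and the link between constant conditional variance and independent residuals in such families (Bar-Lev, 1983). There, $X$ receives the same tilt for all values of $Z$. Covariance constraints let the tilt depend on $Z$, in a way that may change along the curve. To our knowledge, no characterization was available in that situation.

### 1.3 Our results

We ask for the weakest property that a causal explanation should have: a variable that the rule does not read must get a flat curve. We assume no causal model. Theorem 2.1 shows that this property forces one, and that the stress is then an intervention on its noise.

The obstruction is therefore a property of the data distribution. Theorem 2.2 shows that a better choice of features cannot remove it, and Theorem 2.3 shows that it persists when curves are only required to be nearly flat.

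These results are stated in Section 2. Section 3 gives the exact domains of validity of the usual procedures. Section 4 contains examples and Section 5 concludes. The proofs are in the appendix.

## 2 Rigidity of faithful perturbations

We write the input as $(X,Z)\in\mathbb R\times O$, where $X$ is the variable to be explained and $O\subset\mathbb R^d$ is open and connected. Its law is $Q$. We work with this population law, so the effects described below do not disappear with a larger test set.

### 2.1 Stresses under moment constraints

Let $\mathcal G$ be a finite-dimensional space of measurable real functions on $O$ that contains the constants. Its elements are called *features*. A *stress of $X$* is a family $(Q_t)_{t\in J}$ of probability measures, indexed by an open interval and not all equal, such that

$$\frac{dQ_t}{dQ}(x,z)=\exp\big(x\,a_t(z)-b_t(z)\big),\tag{2.1}$$

where $t\mapsto(a_t,b_t)\in\mathcal G^2$ is real-analytic.

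Entropic projections have this form. Let $\Phi$ be a bounded vector of statistics of the type $xg(z)+\tilde g(z)$, with $g,\tilde g\in\mathcal G$ and with invertible covariance matrix. Let $m(t)$ be a non-constant analytic curve of targets, each of which is the mean of $\Phi$ under some law equivalent to $Q$. The minimizer of $\mathrm{KL}(P,Q)$ subject to $\mathbb E_P\Phi=m(t)$ has a density proportional to $e^{\langle\xi(t),\Phi\rangle}$ (Csiszár, 1975; Bachoc et al., 2018, Theorem A.1). The map $\xi$ is analytic by the inverse function theorem.

Thus (2.1) covers any combination of constraints on the mean of $X$, on moments of $Z$, and on covariances between $X$ and features with prescribed means.

We call a stress **faithful** if $t\mapsto\mathbb E_{Q_t}f(X,Z)$ is constant for every measurable classifier $f$, with values in $\{0,1\}$, that does not depend on $x$. Equivalently, the law of $Z$ under $Q_t$ does not depend on $t$. This law may differ from the law of $Z$ under $Q$.

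### 2.2 Faithful stresses are interventions

**Assumption (A).** The features are real-analytic on $O$, the vector $Z$ has a Lebesgue density, and $X$ is not almost surely a function of $Z$.

No regularity in $z$ is required of the conditional law of $X$, and $X$ may be discrete.

**Theorem 2.1.** *Assume (A). Let $(Q_t)$ be a stress of $X$ and fix $t_0\in J$.*

*(a) Suppose that $X$ is bounded. The stress is faithful if and only if there are $\lambda,\rho\in\mathcal G$, with $\lambda\ne0$, and a function $s:J\to\mathbb R$ such that*

$$\varepsilon:=\lambda(Z)X-\rho(Z)\ \text{ is independent of }Z\text{ under }Q_{t_0}\tag{2.2}$$

*and*

$$\frac{dQ_t}{dQ_{t_0}}=\frac{e^{s(t)\varepsilon}}{\mathbb E_{Q_{t_0}}e^{s(t)\varepsilon}}\qquad\text{for all }t\in J.\tag{2.3}$$

*(b) Suppose that the conditional law of $X$ given $Z$ is almost surely sub-Gaussian, with a constant that may depend on $Z$. Suppose also that, with positive probability, it is neither Gaussian nor a Dirac mass. The stress is faithful if and only if there are $\lambda,\rho,v\in\mathcal G$, with $\lambda\neq0$, a function $s$, and the Laplace transform $N$ of a probability law such that, for all $u$ and $t$,*

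$$\mathbb E_{Q_{t_0}}\big[e^{u\lambda(Z)X}\mid Z\big]=N(u)\,e^{u\rho(Z)+u^2v(Z)/2},\qquad
\frac{dQ_t}{dQ_{t_0}}=\frac{e^{s(t)\lambda(Z)X}}{\mathbb E_{Q_{t_0}}[e^{s(t)\lambda(Z)X}\mid Z]}.\tag{2.4}$$

In case (a), let $\nu$ be the common law of $Z$ and let $\mu_t$ be the law of $\varepsilon$ under $Q_t$. Every bounded predictor $f$ then has the response curve

$$\mathbb E_{Q_t}f=\iint f\Big(\frac{\rho(z)+e}{\lambda(z)},\,z\Big)\,\mu_t(de)\,\nu(dz).$$

Hence a stress that is correct on the predictors that ignore $X$ computes the effect of an intervention on all the others. In case (b), the only additional freedom is a Gaussian factor that depends on $Z$.

### 2.3 Arbitrary features

One could hope to escape Theorem 2.1 with irregular features designed for the distribution at hand. For analytic densities this is impossible.

**Theorem 2.2.** *Let $Q$ be supported on a compact box, with a density $q$ that extends to a positive real-analytic function near that box. A faithful stress of $X$ exists, for some finite-dimensional space of measurable features, if and only if*

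$$\log q(x,z)=x\,h(z)+A(x)+B(z)\tag{2.5}$$

*for some functions $h$, $A$ and $B$.*

Finite dimension is essential. One can always tilt the conditional law of a bounded $X$ and renormalize separately for each $z$, as in Díaz and Hejazi (2020). This amounts to imposing infinitely many constraints.

### 2.4 Approximately faithful stresses

Let $\mathcal W_1$ denote the $L^1$ Wasserstein distance on $\mathbb R$.

**Theorem 2.3.** *Let $O$ be bounded, and let $\mathcal G$ consist of bounded real-analytic functions. For all $c,\eta>0$ there is $\delta=\delta(O,\mathcal G,c,\eta)>0$ with the following property.*

*Let $(Q_t)$ be a stress and put $P=Q_{t_0}$. Under $P$, assume that $|X|\le1$, that $\mathbb E\,\mathrm{Var}(X\mid Z)\ge c$, and that $Z$ has a density between $c$ and $1/c$ on $O$. Assume that $|\mathbb E_{Q_t}X-\mathbb E_PX|\ge c$ for some $t$, while*

$$|\mathbb E_{Q_t}f-\mathbb E_Pf|\le\delta$$

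*for all $t$ and all classifiers $f$ that ignore $X$. Then there are $\lambda,\rho\in\mathcal G$ with $\sup_O|\lambda|=1$, and a law $\mu$, such that*

$$\mathbb E_P\,\mathcal W_1\Big(\mathrm{Law}_P\big(\lambda(Z)X-\rho(Z)\mid Z\big),\,\mu\Big)\le\eta .$$

**Remark 2.1.** The new content of this section is the necessity in Theorems 2.1 and 2.2, together with Theorem 2.3. Sufficiency is elementary. The proof of Theorem 2.1 follows the complex zeros of the conditional Laplace transform as $z$ varies. Its use of Schottky's theorem is modelled on the theory of holomorphic motions (Mañé et al., 1983).

## 3 Explaining models by stressing means, covariances and variances

In this section (A) holds, and both $X$ and the features are bounded. The stressed mean $t$ ranges over an open interval on which the constraints can be met by laws equivalent to $Q$.

### 3.1 The case of fixed means

**Corollary 3.1.** *Let $Q_t$ be the entropic projection on the constraints*

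$$\mathbb EX=t,\qquad\mathbb Eg(Z)=\mathbb E_Qg(Z)\quad(g\in\mathcal G),\tag{3.1}$$

*and assume that $\mathbb E_QX\in J$. This stress is faithful if and only if, under $Q$, $X=\rho(Z)+\varepsilon$ with $\rho\in\mathcal G$ and $\varepsilon$ independent of $Z$.*

### 3.2 The case of zero covariances

The procedure of Bachoc et al. (2018, Section 4.3.2) corresponds to affine features in the next statement.

**Corollary 3.2.** *Assume that the density of $Z$ is positive on $O$. Let $Q_t$ be the entropic projection on the constraints*

$$\mathbb EX=t,\qquad\mathbb Eg(Z)=\mathbb E_Qg(Z),\qquad\mathrm{Cov}(X,g(Z))=0\quad(g\in\mathcal G).\tag{3.2}$$

*This stress is faithful if and only if there are $h\in\mathcal G$ and a probability law $\mu$ such that*

$$Q(dx\mid z)\propto e^{xh(z)}\mu(dx).\tag{3.3}$$

*In that case $X$ and $Z$ are independent under every $Q_t$.*

So the procedure avoids false attributions only when removing the covariances happens to remove all dependence. The proof of sufficiency does not use boundedness, and jointly Gaussian inputs satisfy (3.3) with $h$ affine. This explains the experiment of Bachoc et al. The same mechanism is at work in Zhao and Percival (2017) and Vuffray et al. (2016).

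### 3.3 Explaining all the variables

We now write the input as $(X^1,\dots,X^p)$. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Corollary 3.3.** *Let $Q$ have a density $q$ that is positive on a bounded open box and zero elsewhere. Each variable admits a faithful stress, with some analytic features of the others, if and only if*

$$q(x)=e^{H(x)}\prod_{j=1}^pq_j(x^j)\quad\text{almost everywhere},\tag{3.4}$$

*for a multi-affine polynomial $H$ and functions $q_1,\dots,q_p$. The procedure (3.2) with affine features is faithful for every variable if and only if (3.4) holds with*

$$H(x)=\sum_{i<j}\theta_{ij}x^ix^j .$$

*If $q$ is as in Theorem 2.2, the first statement also holds with measurable features.*

The domain of validity of the zero-covariance procedure thus consists of the Ising-type models, with arbitrary one-dimensional factors and arbitrarily strong couplings.

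### 3.4 The case of variances

The statistic $x^2$ is not of the type allowed in (2.1). It is covered when the variance can be stressed together with the mean, by taking $m=1$ and $S=x^2$ below.

**Corollary 3.4.** *Let $S:\mathbb R\times O\to\mathbb R^m$ be measurable and $Q$-essentially bounded. Let $(Q_t)$ be pairwise distinct laws, indexed by an open subset of $\mathbb R^{m+1}$, with*

$$\frac{dQ_t}{dQ}=\exp\big(xa_t(z)-b_t(z)+\langle\gamma_t,S(x,z)\rangle\big),$$

*where $(a_t,b_t,\gamma_t)\in\mathcal G^2\times\mathbb R^m$ is analytic in $t$. If the law of $Z$ does not depend on $t$, then (2.2) holds for some $t_0$ and some $\lambda,\rho\in\mathcal G$ with $\lambda\ne0$.*

## 4 Examples

### 4.1 A false attribution of maximal size

Let $Z$ and $U$ be independent and uniform on $(-1,1)$ and $(0,1)$, and put $X=Z^2+U$. By symmetry, the law proportional to $e^{sx}Q$ satisfies $\mathbb EZ=\mathrm{Cov}(X,Z)=0$. It is therefore the projection (3.2) with affine features.

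Under this law $Z$ has a density proportional to $e^{sz^2}$. The classifier $\mathbf 1_{\{|z|>1/2\}}$ ignores $X$, yet its portion of predicted ones increases from $0$ to $1$ as $s$ runs over $\mathbb R$.

If the feature $z^2$ is added, (3.1) becomes faithful by Corollary 3.1. The procedure (3.2) does not, since the support of $X$ depends on $Z$. Imposing zero covariances can thus destroy faithfulness.

### 4.2 A distribution that no features can repair

Let $q(x,z)=(1+\theta xz)/4$ on $[-1,1]^2$, with $0<|\theta|<1$. Since $\partial_x^2\log q$ depends on $z$, (2.5) fails. By Theorem 2.2, every stress of $X$, with any finite family of features, gives a non-flat curve to some classifier that ignores $X$.

### 4.3 The role of the assumptions

Each family below is faithful and violates the conclusion of Theorem 2.1 at $t_0=0$.

*Discrete $Z$.* Let $Z\in\{1,2\}$, and let $X$ be a sum of $Z$ independent uniform variables with log-Laplace transform $\Lambda$. Take $a_t=t$ and $b_t=z\Lambda(t)$.

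*Heavier tails.* Let $X$ be Poisson with mean $Z$, with $Z$ uniform on $(1,2)$. Take $a_t=t$ and $b_t=z(e^t-1)$.

*Gaussian $X$.* Let $X$ be standard normal and independent of $Z$. Take $a_t=t+t^2z$ and $b_t=a_t^2/2$.

*No analyticity.* Let $X$ be uniform or triangular according to the sign of $Z$. Take $a_t=t$, and let $b_t$ be the conditional log-Laplace transform, which is a step function of $z$. For piecewise analytic features, such as trees or ReLU networks, Theorem 2.1 applies separately on each connected open piece where the stress is not constant.

*One parameter too few in Corollary 3.4.* Let $\mu$ be uniform on $[-1,1]$, let $Z$ be uniform on $(0,1)$, and let $Q(dx\mid z)=(1+z(x^2-1/3))\mu(dx)$. Tilt by $e^{tx+\gamma_tx^2}$, where $\gamma_t$ is chosen so that $\int(x^2-1/3)e^{tx+\gamma_tx^2}d\mu=0$.

## 5 Conclusion

For a bounded variable, and under (A), an entropic stress on means and covariances avoids false attributions exactly when it is an intervention on the noise of a location–scale structural equation. This gives the method a precise domain of validity. Fixing the other means is correct for additive noise, and imposing zero covariances is correct for conditional exponential families. For bounded variables, these two classes meet only at independence.

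Two questions remain open. Theorem 2.3 is proved by compactness and gives no explicit $\delta$. We have also not classified faithful stresses when neither the features nor the density are analytic.

## Appendix A. Proofs

We use the following standard facts.

**(F1)** A real-analytic function on a connected open subset of $\mathbb R^d$ that vanishes on a set of positive Lebesgue measure is zero. The same holds for a holomorphic function on a ball of $\mathbb C^d$ that vanishes on a subset of $\mathbb R^d$ of positive measure.

**(F2)** The common zeros of any family of holomorphic functions on an open subset of $\mathbb C^n$ form an analytic set $\Gamma$, which has countably many irreducible components. Suppose that $\pi:\Gamma\to\Omega$ is a proper holomorphic map to a domain of $\mathbb C$. Its fibres are compact analytic sets, hence finite. Each component is then a point, or a curve whose normalization $\Sigma$ is a connected finite branched covering of $\Omega$. The elementary symmetric functions of a holomorphic function on $\Sigma$, taken over the fibres, are holomorphic on $\Omega$ (Chirka, 1989; Forster, 1981, §§4 and 8).

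**(F3)** A real-analytic set is a countable union of analytic submanifolds. Through each of its non-isolated points passes a non-constant analytic arc contained in it (Łojasiewicz, 1965).

We also need two classical lemmas.

**Lemma A.1 (Hartogs extension).** *Let $M$ be holomorphic on $B\times D$, where $B\subset\mathbb C^d$ is a ball and $D\subset\mathbb C$ is a disc. Suppose that $M(z,\cdot)$ extends to an entire function for all $z$ in a subset of $B\cap\mathbb R^d$ of positive measure. Then $M$ extends holomorphically to $B\times\mathbb C$.*

*Proof.* Expand $M=\sum_kc_k(z)(u-u_1)^k$ at the centre of $D$, and put $\psi_k=k^{-1}\log|c_k|$. By Egorov's theorem, there are a compact real set $K\subset B$ of positive measure and numbers $m_k\to\infty$ such that $\psi_k\le-m_k$ on $K$.

Let $B'\Subset B$ be a ball containing $K$. The $\psi_k$ are plurisubharmonic, and $\psi_k\le C$ on $B'$ by Cauchy's estimates. A real set of positive measure is not pluripolar, so the regularized relative extremal function $\omega$ of $K$ in $B'$ is strictly negative. For large $k$, the two-constants theorem gives $\psi_k\le C+(C+m_k)\omega$ (Klimek, 1991, §4.5). Since $\omega$ is upper semicontinuous, $\psi_k\to-\infty$ locally uniformly. The series therefore converges locally uniformly on $B\times\mathbb C$. ∎

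**Lemma A.2 (Schottky).** *Let $0<r<1$ and $\kappa=(1+r)/(1-r)$. If $\chi$ is holomorphic on the unit disc and omits $0$ and $1$, then*

$$|\chi(w)|\le C_r\max\big(|\chi(0)|^{\kappa},|\chi(0)|^{1/\kappa}\big)\qquad(|w|\le r).$$

*Proof.* Ahlfors (1938) proves that $\log|\chi(w)|\le\kappa(7+\log^+|\chi(0)|)$. This gives the claim when $|\chi(0)|\ge e^{-7\kappa}$. Otherwise, apply the same inequality to $1/\chi$, composed with the disc automorphism that exchanges $0$ and $w$. It gives $|\chi(w)|\le e^7|\chi(0)|^{1/\kappa}$. ∎

### Proof of Theorem 2.1

In both cases the stated densities have conditional mean one given $Z$, which proves sufficiency. The assumptions of (a) imply those of (b), so we prove necessity under (b) and specialize at the end.

Replace $Q$ by $Q_{t_0}$, which preserves the assumptions, so that $a_{t_0}=b_{t_0}=0$. Put $M_z(u)=\mathbb E[e^{uX}\mid Z=z]$. By faithfulness at rational $t$ and continuity in $t$, there is a Borel set $E\subset O$ of probability one such that

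$$M_z(a_t(z))=e^{b_t(z)}\qquad(z\in E,\ t\in J).\tag{A.1}$$

We may assume that $M_z$ is entire of order at most two for all $z\in E$. The map $t\mapsto a_t$ is not constant, since otherwise (A.1) would make all the $Q_t$ equal.

If $M_z$ has no zero, Hadamard's factorization theorem shows that the conditional law is Gaussian or a Dirac mass. Hence the set $E_1$ of those $z\in E$ for which $M_z$ has a zero has positive Lebesgue measure. Zeros are non-real and come in conjugate pairs, so there are at least two distinct ones for each $z\in E_1$.

**Step 1: the Laplace transform is holomorphic in $z$.** Choose $t_1$ with $\dot a_{t_1}\ne0$, where the dot denotes the derivative in $t$. By (F1), there is a Lebesgue density point $z_1\in E_1$ of $E_1$ with $\dot a_{t_1}(z_1)\ne0$.

Extend $a_t(z)$ and $b_t(z)$ holomorphically near $(t_1,z_1)$. For $z\in E$ near $z_1$, (A.1) persists for complex $t$ near $t_1$. The implicit function theorem solves $a_t(z)=u$ by a holomorphic function $t(z,u)$ on $B\times D$. Here $B$ is a complex ball centred at $z_1$ and $D$ is a disc centred at $a_{t_1}(z_1)$. Define

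$$M(z,u)=\exp\big(b_{t(z,u)}(z)\big).$$

This equals $M_z(u)$ when $z\in E\cap B$. By Lemma A.1, $M$ extends holomorphically to $B\times\mathbb C$, and $M(z,\cdot)=M_z$ for $z\in E\cap B$.

**Step 2: two moving zeros.** Apply the Weierstrass preparation theorem at two distinct zeros of $M(z_1,\cdot)$. Near each of them, the zero set of $M$ is that of a monic polynomial in $u$ with holomorphic coefficients and no repeated factor. The two discriminants are not identically zero, so their real zero sets are null by (F1).

Choose a density point $z_0\in E$ of $E$, close to $z_1$, at which neither discriminant vanishes. On a small ball $B_0\Subset B$ centred at $z_0$, we obtain holomorphic functions $\zeta_0,\zeta_1$ such that

$$M(z,\zeta_0(z))=M(z,\zeta_1(z))=0,$$

with $\zeta_0$, $\zeta_1$ and $1/(\zeta_1-\zeta_0)$ bounded. We write $rB_0$ for the concentric ball whose radius is $r$ times that of $B_0$.

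**Step 3: the complex solutions form a finite covering.** Let $\Omega=\{u\in\mathbb C:M(z_0,u)\ne0\}$. This is the complement of a discrete set. Let $\mathcal G_{\mathbb C}$ be the complexification of $\mathcal G$, viewed as a space of holomorphic functions on $B$.

Let $\Gamma$ be the set of pairs $(a,\beta)\in\mathcal G_{\mathbb C}^2$ with $a(z_0)\in\Omega$, $\beta(z_0)=0$ and

$$M(z,a(z))=M(z_0,a(z_0))\,e^{\beta(z)}\qquad(z\in B_0).\tag{A.2}$$

It is an analytic subset of the open set $\{a(z_0)\in\Omega\}$. By (A.1) and (F1), it contains $(a_t,b_t-b_t(z_0))$ for every $t\in J$.

The right-hand side of (A.2) never vanishes. So for $(a,\beta)\in\Gamma$ the function

$$\chi_a(z)=\frac{a(z)-\zeta_0(z)}{\zeta_1(z)-\zeta_0(z)}$$

omits $0$ and $1$ on $B_0$. Put $\Delta=|a(z_0)-\zeta_0(z_0)|$. Lemma A.2, applied on the complex lines through $z_0$, gives

$$|a(z)-\zeta_0(z)|\le C'_r\max\big(\Delta^\kappa,\Delta^{1/\kappa}\big)\qquad(z\in rB_0),\tag{A.3}$$

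where $C'_r$ does not depend on $(a,\beta)$.

We claim that the map $\pi:\Gamma\to\Omega$ given by $\pi(a,\beta)=a(z_0)$ is proper. Let $a(z_0)$ range over a compact set $K\subset\Omega$. By (A.3), $a$ is uniformly bounded on $\frac12B_0$. By (A.2), $\mathrm{Re}\,\beta$ is then uniformly bounded above on $\frac12B_0$. Since $\beta(z_0)=0$, the Borel–Carathéodory inequality bounds $|\beta|$ on $\frac14B_0$.

The supremum over a ball is a norm on the finite-dimensional space $\mathcal G_{\mathbb C}$. Hence $\pi^{-1}(K)$ is bounded. It is also closed in $\mathcal G_{\mathbb C}^2$, which proves the claim. Thus (F2) applies to $\pi$.

**Step 4: the tilt has a fixed direction.** For $z\in B_0$, define on $\Gamma$ the holomorphic function

$$\varphi_z(a,\beta)=\frac{a(z)-\zeta_0(z)}{a(z_0)-\zeta_0(z_0)} .$$

Let $\Sigma$ be the normalization of a one-dimensional component of $\Gamma$, and let $n$ be its degree over $\Omega$. Choose $r$ so small that $n(\kappa-1)<1$. Since $1-1/\kappa\le\kappa-1$, (A.3) gives

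$$|\varphi_z|\le C'_r\max(\Delta,1/\Delta)^{\kappa-1}\qquad(z\in rB_0).$$

Fix such a $z$, and consider an elementary symmetric function of the $n$ values of $\varphi_z$ above $u\in\Omega$. It is holomorphic on $\Omega$. By the last bound, it is

- bounded near each zero of $M(z_0,\cdot)$ other than $\zeta_0(z_0)$;
- $o(|u-\zeta_0(z_0)|^{-1})$ near $\zeta_0(z_0)$;
- $o(|u|)$ at infinity.

Its singularities are therefore removable, and it is constant by Liouville's theorem. So $\varphi_z$ satisfies a monic equation with constant coefficients on the connected surface $\Sigma$, and is constant there. By analytic continuation in $z$, this holds for all $z\in B_0$.

Since $\Gamma$ has countably many components, each $\varphi_z$ takes countably many values on $\Gamma$. It is continuous along the path $t\mapsto(a_t,b_t-b_t(z_0))$, hence constant along it. Its value at $t_0$ is $\lambda(z):=\zeta_0(z)/\zeta_0(z_0)$. Rearranging, we obtain

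$$a_t(z)=s(t)\lambda(z),\qquad s(t):=a_t(z_0)\in\mathbb R.\tag{A.4}$$

The function $s$ is not constant. Taking $t$ with $s(t)\ne0$ identifies $\lambda$ with the non-zero feature $a_t/s(t)$. By (F1), (A.4) then holds on all of $O$.

**Step 5: the rescaled transforms have the same zeros.** For $z\in E$, put $N_z(u)=M_z(u\lambda(z))$. By (F1), evaluations at points of $E$ span the dual of $\mathcal G$. So there are $y_1,\dots,y_k\in E$ and $g_1,\dots,g_k\in\mathcal G$ such that $g=\sum_ig(y_i)g_i$ for every $g\in\mathcal G$.

Apply this to $g=b_t$. By (A.1) and (A.4), $\log N_z=\sum_ig_i(z)\log N_{y_i}$ on the interval $s(J)$. Hence, as meromorphic functions on $\mathbb C$,

$$\frac{N_z'}{N_z}=\sum_{i=1}^kg_i(z)\frac{N_{y_i}'}{N_{y_i}}\qquad(z\in E).\tag{A.5}$$

Taking residues at any $u\in\mathbb C$ gives $\mathrm{ord}_uN_z=\sum_ig_i(z)\,\mathrm{ord}_uN_{y_i}$. The right-hand side is analytic in $z$ and integer-valued on $E$. It takes some value on a set of positive measure, so it is constant by (F1).

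All the $N_z$ thus have the same zeros, with the same multiplicities. They have order at most two, are positive on $\mathbb R$, and equal $1$ at the origin. With $N=N_{y_1}$, Hadamard's theorem gives

$$N_z(u)=N(u)\exp\big(u\rho(z)+u^2v(z)/2\big)$$

for real numbers $\rho(z)$ and $v(z)$. Evaluating (A.5) and its derivative at $u=0$ shows that $\rho$ and $v$ agree on $E$ with elements of $\mathcal G$. Together with (A.1) and (A.4), this proves (2.4).

If $X$ is bounded, then $\log N_z(u)=O(|u|)$ on $\mathbb R$, so $v=0$. The conditional Laplace transform of $\varepsilon$ is then $N$, which gives (2.2) and (2.3). ∎

### A consequence for product supports

**Lemma A.3.** *Assume (A). Suppose that the conditional law of $X$ has almost surely the same support $I$, a compact interval. If a faithful stress exists, then (3.3) holds for some $h\in\mathcal G$.*

*Proof.* By (2.2), the interval $\lambda(z)I-\rho(z)$ is almost surely the support of $\varepsilon$. Comparing lengths and using (F1), we see that $\lambda^2$ is constant. So $\lambda$ is constant, and then so is $\rho$. Thus $X$ and $Z$ are independent under $Q_{t_0}$, and (3.3) holds with $h=-a_{t_0}$. ∎

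### Proof of Theorem 2.2

If (2.5) holds, the laws proportional to $e^{x(t-h(z))}Q$ are product measures whose second factor does not depend on $t$. They form a faithful stress.

Conversely, let $(Q_t)$ be faithful, and let $O$ be the interior of the box in which $Z$ lies. The function $M(z,u)=\mathbb E_Q[e^{uX}\mid Z=z]$ extends holomorphically to $U\times\mathbb C$, for a complex neighbourhood $U$ of $O$.

Let $V$ be the space of analytic functions of $t$ spanned by $1$ and by the coordinates of $a_t$ and $b_t$ in a basis of $\mathcal G$. It is finite-dimensional. Consider

$$\mathcal A=\big\{(z,\ell,r)\in O\times V^2:\ \ell\text{ is not constant, and }M(z,\ell(t))=e^{r(t)}\text{ for all }t\in J\big\}.$$

By (F2), this is an open subset of a real-analytic set. By (F3), it is a countable union of analytic submanifolds.

Faithfulness says that, for almost every $z$, the quantity $\log M(z,a_t(z))-b_t(z)$ does not depend on $t$. Moreover, $t\mapsto a_t(z)$ is non-constant for a set of $z$ of positive measure, because the $Q_t$ are not all equal. The projection of $\mathcal A$ to $O$ therefore contains a set of positive measure.

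By Sard's theorem, this projection is a submersion at some point of one of the submanifolds. It thus has an analytic section $z\mapsto(z,\ell_z,r_z)$ on a ball $O'\subset O$. The densities $\exp(x\ell_z(t)-r_z(t))$ define a faithful stress of $Q(\,\cdot\mid Z\in O')$. Its features are spanned by $1$ and the coordinates of $(\ell_z,r_z)$, so they are analytic.

By Lemma A.3 and the continuity of $q$, the function $\partial_x^2\log q$ does not depend on $z\in O'$. By analyticity it does not depend on $z\in O$. Integrating twice in $x$ gives (2.5). ∎

### Proof of Theorem 2.3

Suppose that the statement fails for some $c$ and $\eta$. Take counterexamples with $\delta_n\to0$, base laws $P^n$ and conditional Laplace transforms $M^n_z$. Write each stress relative to its base law, and equip $\mathcal G^2$ with the norm $\sup_O|a|+\sup_O|b|$.

A parameter of norm $r$ changes the mean of $X$ by at most $e^r-1$. Each path therefore contains a point $(a^{n,r},b^{n,r})$ of norm $r$, for every rational $r\in(0,\log(1+c))$. After a diagonal extraction, these points converge to limits $(a^r,b^r)$ of norm $r$.

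The hypothesis on classifiers gives

$$\mathbb E_{P^n}\big|M^n_Z(a^{n,r}(Z))\,e^{-b^{n,r}(Z)}-1\big|\le2\delta_n .$$

The densities of $Z$ are at least $c$, and the $M^n_z$ are equicontinuous on compact sets. After a further extraction, there is a set $E$ of full measure in $O$ such that

$$M^n_z(a^r(z))\longrightarrow e^{b^r(z)}\qquad\text{for all }z\in E\text{ and all }r.\tag{A.6}$$

No $a^r$ is zero, since (A.6) would then force $b^r=0$. By (F1), we may assume that $a^r(z)\ne0$ for all $z\in E$ and all $r$.

For fixed $z\in E$, the numbers $a^r(z)$ accumulate at $0$. So (A.6) determines the Laplace transform of any weak limit point of $P^n(\,\cdot\mid z)$. These laws live on $[-1,1]$, hence they converge to a law $P^\infty(\,\cdot\mid z)$.

Let $P^\infty$ have these conditional laws, with $Z$ uniform on $O$. By dominated convergence its mean conditional variance is positive, so (A) holds. The set

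$$\{(a,b)\in\mathcal G^2:\ M^\infty_z(a(z))=e^{b(z)}\text{ for all }z\in E\}$$

is real-analytic by (F2). It contains the origin and all the $(a^r,b^r)$, so the origin is not isolated. By (F3), there is a faithful stress through $P^\infty$.

Theorem 2.1 gives $\lambda$ and $\rho$, which we scale so that $\sup_O|\lambda|=1$. Let $\mu$ be the law of the corresponding $\varepsilon$ under $P^\infty$. For $P^n$, the expectation in the conclusion of the theorem is at most

$$c^{-1}\int_O\mathcal W_1\big(P^n(\,\cdot\mid z),P^\infty(\,\cdot\mid z)\big)\,dz .$$

This tends to zero by dominated convergence, which is a contradiction. ∎

### Proof of Corollary 3.1

Take $t_0=\mathbb E_QX$, so that $Q_{t_0}=Q$. For the constraints (3.1), $a_t$ does not depend on $z$. If the stress is faithful, $\lambda$ is constant by (A.4), and (2.2) gives the claim.

Conversely, let $X=\rho(Z)+\varepsilon$ and $t\in J$. The number $t-\mathbb E_Q\rho(Z)$ is the mean of $\varepsilon$ under a law equivalent to $Q$. It is therefore also its mean under the law proportional to $e^{s\varepsilon}Q$, for some $s$. This law satisfies (3.1) and has the required exponential form, so it is $Q_t$. It leaves the law of $Z$ unchanged. ∎

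### Proof of Corollary 3.2

Let the stress be faithful, and take $\lambda,\rho,\varepsilon$ from Theorem 2.1. Since $X$ is bounded and $\varepsilon$ is not constant, $|\lambda(Z)|$ is almost surely bounded away from zero. By continuity, $\lambda$ has no zero on the connected set $O$, and we may take $\lambda>0$.

Put $e(t)=\mathbb E_{Q_t}\varepsilon$, which is not constant. With expectations taken under the common law of $Z$,

$$0=\mathrm{Cov}_{Q_t}(X,\lambda(Z))=\mathbb E\rho-\mathbb E(\rho/\lambda)\,\mathbb E\lambda+e(t)\big(1-\mathbb E(1/\lambda)\,\mathbb E\lambda\big).$$

Hence $\mathbb E(1/\lambda)\,\mathbb E\lambda=1$. By the equality case of the Cauchy–Schwarz inequality, $\lambda$ is constant. The constraint $\mathrm{Cov}(X,\rho(Z))=0$ now gives $\mathrm{Var}\,\rho(Z)=0$. So $X$ and $Z$ are independent under every $Q_t$, and (3.3) holds with $h=-a_{t_0}$.

Conversely, assume (3.3). Let $\Lambda$ be the log-Laplace transform of $\mu$, and let $\mu_t=e^{sx-\Lambda(s)}\mu$ be its tilt with mean $t$. If $P$ satisfies (3.2), then $\mathbb E_P[Xh(Z)]=t\,\mathbb E_Qh(Z)$. The chain rule gives

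$$\mathrm{KL}(P,Q)=\mathbb E_P\,\mathrm{KL}\big(P(\,\cdot\mid Z),\mu_t\big)+\Big[\mathrm{KL}(P_Z,Q_Z)+\mathbb E_P\Lambda(h(Z))\Big]+st-\Lambda(s)-t\,\mathbb E_Qh(Z),$$

where $P_Z$ and $Q_Z$ are the laws of $Z$.

The law $\mu_t\otimes P_Z$ also satisfies (3.2), so the minimizer has this form. Its second factor minimizes the bracket subject to the constraints on the means of the features. This problem is strictly convex and does not involve $t$. The stress is therefore faithful. ∎

### Proof of Corollary 3.3

Suppose that each variable admits a faithful stress. Lemma A.3, or Theorem 2.2 for measurable features, gives for each $j$

$$\log q(x)=x^jh_j(x^{-j})+A_j(x^j)+B_j(x^{-j})\quad\text{almost everywhere}.$$

So, for each $j$, the function $H=\log q-\sum_iA_i(x^i)$ agrees almost everywhere with a function that is affine in $x^j$, with slope $h_j$.

For almost every triple $(x,y,y')$ of points of the box, we may interpolate in one coordinate after another. This expresses $H(x)$ as the multi-affine interpolant of the values of $H$ on $\prod_j\{y^j,y'^j\}$. Fixing a suitable pair $(y,y')$ by Fubini's theorem proves (3.4).

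If the features are affine, every $\partial_jH=h_j$ is affine, so $H$ has degree at most two. Its affine part can be absorbed into the $q_j$.

Conversely, (3.4) gives (3.3) for the variable $j$ with $h=\partial_jH$, which is affine when $H$ is quadratic. The constraints (3.2) can be met by product laws equivalent to $Q$. Corollary 3.2 then applies to any space of polynomial features that contains $h$. ∎

### Proof of Corollary 3.4

Choose $t_0$ at which the differential of $t\mapsto\gamma_t$ has maximal rank. This rank is at most $m$. By the constant rank theorem, $\gamma_t$ is constant along a non-constant analytic arc through $t_0$. Along this arc the family is a faithful stress of the form (2.1) with base law $Q_{t_0}$. Theorem 2.1 gives the claim. ∎
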